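# Best-of-three-worlds Analysis for Partially Observable MDPs: The Optimal Stochastic Rate Is $T^{1/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear bandits and tabular Markov decision processes, one algorithm can have $\sqrt T$ regret against adversarial losses and polylogarithmic regret against stochastic losses with a gap. We determine what replaces this guarantee when the state is hidden. For revealing POMDPs with unknown dynamics and one scalar loss observation per episode, we give a follow-the-regularized-leader algorithm with a negative entropy regularizer. Its regret is $\sqrt T$ in the adversarial environment and $(T/\Delta)^{1/3}+(CT/\Delta)^{1/4}$ in the stochastic environment with gap $\Delta$ and corruption level $C$, up to factors polynomial in the model size and $\ln T$. We prove matching lower bounds. In particular, polylogarithmic regret with polynomial dependence on the model size is impossible, even for a known loss function and eleven hidden states.

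## 1. Introduction

A learner in a sequential decision problem usually does not know how its losses are generated. They may come from a fixed distribution, from an adversary, or from a fixed distribution that an adversary has corrupted. A best-of-three-worlds (BoTW) algorithm is nearly optimal in each case without being told which one holds.

Kong, Zhao and Li (2023) obtained such a guarantee for linear bandits from follow-the-regularized-leader (FTRL) with negative entropy. They proposed carrying the analysis over to reinforcement learning with linear structure. When losses are linear in features of the trajectory, each policy is an arm of a linear bandit, but its feature vector depends on the unknown dynamics. BoTW algorithms that overcome this difficulty are known for fully observed tabular models (Jin et al., 2021; Ito et al., 2025).

Partial observability makes the difficulty more severe, since a policy must act on exponentially many histories. General partially observable Markov decision processes (POMDPs) cannot be learned from polynomially many episodes (Krishnamurthy et al., 2016). *Revealing* POMDPs, whose emission matrices are well conditioned, are the standard learnable subclass. They admit $\sqrt T$ regret for a fixed loss (Liu et al., 2022). This leads to the question:

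*How much does a gap help when the state is hidden, and can one algorithm obtain that improvement while remaining robust to adversarial losses?*

We answer both parts. The optimal stochastic rate is $(T/\Delta)^{1/3}$. An FTRL algorithm attains it together with the optimal adversarial and corrupted rates (Table 1). All three upper bounds follow from one inequality: the regret against a policy is at most of order $(TD_T)^{1/4}$, where $D_T$ counts the episodes in which the learner disagrees with that policy. Rare observations are the obstruction to a faster rate. If the optimal policy meets none, the same algorithm has polylogarithmic stochastic regret.

## 2. Related Works

**Table 1.** Regret up to factors polynomial in the model size and $\ln T$.

| | Model | Stochastic with corruptions | Adversarial |
|---|---|---|---|
| Kong et al. (2023) | linear bandit | $1/\Delta+\sqrt{C/\Delta}$ | $\sqrt T$ |
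| Jin et al. (2021), Ito et al. (2025) | tabular MDP | $1/\Delta+\sqrt{C/\Delta}$ | $\sqrt T$ |
| Liu et al. (2022) | revealing POMDP | $\sqrt T$ (for $C=0$) | |
| Theorem 1 (upper bound) | revealing POMDP | $(T/\Delta)^{1/3}+(CT/\Delta)^{1/4}$ | $\sqrt T$ |
| Theorem 2 (lower bound) | revealing POMDP | $(T/\Delta)^{1/3}+(CT/\Delta)^{1/4}$ | $\sqrt T$ |

**Revealing POMDPs.** Jin et al. (2020) and Liu et al. (2022) learn these models using observable operators (Jaeger, 2000). We use the likelihood confidence sets of Liu et al. (2022) and operator inequalities of the kind developed there and by Chen, Bai and Mei (2023). Chen, Wang et al. (2023) prove a $T^{2/3}$ lower bound when several steps are needed to reveal the state. Our lower bound concerns one-step revealing models with a gap. Foster et al. (2021) show that a gap need not give logarithmic regret in contextual bandits with general policy classes. Our construction hides a contextual problem of that type inside a revealing POMDP.

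**Best-of-both-worlds algorithms.** The subject begins with Bubeck and Slivkins (2012), and the self-bounding method is due to Wei and Luo (2018) and Zimmert and Seldin (2021). For linear bandits, see also Lee et al. (2021), Dann et al. (2023), Ito and Takemura (2023), and Zhao and Tan (2026). Worst-case $\sqrt T$ bounds with adversarial losses and unknown dynamics are known for linear and low-rank MDPs (Liu, Wei and Zimmert, 2024, 2025; Liu, Wei and Zhou, 2026). We know of no earlier gap-dependent or BoTW bound for revealing POMDPs with polynomial dependence on the model size.

**Borrowed techniques.** Sampling along principal axes comes from Abernethy et al. (2008). The link between continuous exponential weights and barriers is due to Bubeck and Eldan (2015). Cancelling estimation error by a bonus or a growing learning rate appears in Lee et al. (2020), Zimmert and Lattimore (2022), and Liu, Tajdini et al. (2024). One step of Lemma 3 uses the coverability argument of Xie et al. (2023).

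## 3. Preliminaries

We write $\lesssim$ for inequality up to an absolute constant, and assume $T\ge3$.

A POMDP has $S$ hidden states, $O$ observations, $A$ actions and $H$ steps. It is specified by an initial distribution and by column-stochastic transition matrices $\mathbb T_{h,a}\in\mathbb R^{S\times S}$ and emission matrices $\mathbb O_h\in\mathbb R^{O\times S}$. It is *$\alpha$-revealing* if the $S$-th singular value of every $\mathbb O_h$ is at least $\alpha$. Then $S\le O$, and the pseudo-inverse satisfies $\|\mathbb O_h^\dagger v\|_1\le\Lambda\|v\|_1$ with $\Lambda=\sqrt S/\alpha\ge1$. Let $\mathcal M$ be the compact set of these models. The learner knows only that the true model lies in $\mathcal M$.

A history is $\tau_h=(o_1,a_1,\dots,o_h,a_h)$, and a trajectory is $\tau=\tau_H$. A policy $\pi$ is a deterministic map $(\tau_{h-1},o_h)\mapsto a_h$, which the learner may draw at random. The trajectory law in model $M$ is $P_M^\pi$. We omit the subscript for the true model.

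A known map $\phi$ sends trajectories to the Euclidean unit ball $\mathbb B\subset\mathbb R^d$. Episode $t$ proceeds as follows.

1. The environment chooses $\theta_t\in\mathbb B$, possibly depending on earlier episodes.
2. The learner draws $\pi_t$ and observes a trajectory $\tau^t\sim P^{\pi_t}$.
3. The learner observes one number $\ell_t\in[-1,1]$. Its mean, given everything so far, is $\langle\theta_t,\phi(\tau^t)\rangle$.

After rescaling, this includes all additive losses $\sum_h\ell_{t,h}(o_h,a_h)$, with $d=HOA$. The case $S=O=H=1$ is the linear bandit. With $x_M^\pi=\sum_\tau P_M^\pi(\tau)\phi(\tau)$, the regret is
$$R(T,\pi^*)=\mathbb E\sum_{t=1}^T\langle\theta_t,x^{\pi_t}-x^{\pi^*}\rangle,\qquad R(T)=\max_{\pi^*}R(T,\pi^*).$$

Let $D(\pi,\pi')$ be the probability that a trajectory of $\pi$ contains an action that $\pi'$ would not take. The two trajectory laws coincide on trajectories consistent with both policies, and have disjoint supports elsewhere. Hence $D$ is their total variation distance. The expected number of episodes that disagree with $\pi^*$ is
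$$D_T=\mathbb E\sum_{t=1}^TD(\pi_t,\pi^*).$$

**Definition 1 (Self-bounding constraint; cf. Zimmert and Seldin, 2021).** Let $\Delta\in(0,2]$ and $C\ge0$. An environment satisfies the $(\pi^*,\Delta,C)$ constraint if every algorithm has $R(T,\pi^*)\ge\Delta D_T-C$.

A *stochastic* environment has $\theta_t=\theta$ and an optimal policy $\pi^*$. It has *gap* $\Delta$ if, at every decision point that $\pi^*$ reaches with positive probability, any other action increases the optimal conditional expected loss by at least $\Delta$. Conditioning on the first disagreement gives $\langle\theta,x^\pi-x^{\pi^*}\rangle\ge\Delta D(\pi,\pi^*)$, so Definition 1 holds with $C=0$. It holds with parameter $C$ in a *corrupted* version with $\sum_t\max_\tau|\langle\theta_t-\theta,\phi(\tau)\rangle|\le C/2$.

Finally, let $p(\tau_h)\in\mathbb R^O$ be the law of $o_{h+1}$ given $\tau_h$, with entries $p(o\mid\tau_h)$. After an impossible observation, we reset the belief over states arbitrarily and continue by Bayes' rule, so that $p$ is always defined. An observation $o_{h+1}$ is *$\delta$-rare* if $p(o_{h+1}\mid\tau_h)<\delta$. Let $r_\delta(\pi)$ be the probability that an episode of $\pi$ contains one. Then $r_\delta(\pi)\le HO\delta$. Let $p_{\min}$ be the largest $\delta\le1$ with $r_\delta(\pi^*)=0$.

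## 4. Algorithm

The algorithm runs in epochs $I_j=\{2^j,\dots,2^{j+1}-1\}\cap[T]$, and plays any policy in episode 1. In epoch $j\ge1$, the $n=2^{j-1}$ policies executed in $I_{j-1}$ serve as *anchors*. Features are measured relative to them:
$$y_M(\pi)=x_M^\pi-\frac1n\sum_{i\in I_{j-1}}x_M^{\pi_i}.$$
Centering does not change differences between policies. It removes the part of the estimation error that a policy shares with the anchors.

Put $J=S+HS^2A+HSO$ and $\iota=8\big(1+\ln(2T)+J\ln(4HOT+1)\big)$. Starting from $\mathcal C_1=\mathcal M$, define
$$\mathcal C_t=\Big\{M\in\mathcal C_{t-1}:\ \prod_{s<t}P_M^{\pi_s}(\tau^s)\ge e^{-\iota/8}\max_{M'\in\mathcal M}\prod_{s<t}P_{M'}^{\pi_s}(\tau^s)\Big\},$$
keeping $\mathcal C_{t-1}$ if this set is empty. The decision set and the *width* of a policy are
$$\mathcal K_t=\operatorname{conv}\{y_M(\pi):M\in\mathcal C_t,\ \pi\text{ a policy}\}+\tfrac1T\mathbb B,\qquad \rho_t(\pi)=\max_{M,M'\in\mathcal C_t}\|y_M(\pi)-y_{M'}(\pi)\|_2.$$
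Thus $\mathcal K_t\subseteq3\mathbb B$ and $\rho_t\le4$.

**Algorithm 1: FTRL for revealing POMDPs.** Perform these steps in each episode $t\ge2$. Sums over $s<t$ run over the current epoch.

1. Set $\beta_t=2600d^2+\sqrt{d\sum_{s<t}Z_s}$ and $G_t=\beta_t^{-1}\sum_{s<t}g_s$.
2. Let $q_t$ be the density on $\mathcal K_t$ minimizing $\mathbb E_{z\sim q}\langle\sum_{s<t}g_s,z\rangle+\beta_t\int q\ln q$. That is, $q_t(z)\propto e^{-\langle G_t,z\rangle}$.
3. Compute its mean $\bar z_t$ and its covariance $\Sigma_t=\sum_{i=1}^d\lambda_iv_iv_i^\top$, with orthonormal $v_i$.
4. Write each point $\bar z_t\pm\frac14\sqrt{\lambda_i}v_i$, up to error $1/T$, as a convex combination of points $y_M(\pi)$ with $M\in\mathcal C_t$. Let $\mu_i^\pm$ be the resulting distribution over policies.
5. Set $\omega_t=\frac1T+\frac1{2d}\sum_{i,\pm}\mathbb E_{\pi\sim\mu_i^\pm}\rho_t(\pi)$.
6. Draw a uniform $i\in[d]$. Independently draw $\pi^+\sim\mu_i^+$, $\pi^-\sim\mu_i^-$ and a uniform sign $\sigma$. Execute $\pi_t=\pi^\sigma$.
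7. Set $Z_t=1$ if $\tau^t$ is inconsistent with $\pi^{-\sigma}$, and $Z_t=0$ otherwise. Put
$$\hat\theta_t=4d\,\sigma\ell_tZ_t\,\lambda_i^{-1/2}v_i,\qquad g_t=\hat\theta_t-16d\,\omega_tG_t.$$

The points in Line 4 belong to $\mathcal K_t$ by Lemma 4 below. The factor $Z_t$ discards episodes in which the two candidate policies behave identically. This leaves the mean of the estimator unchanged and ties its variance to disagreements. The last term of $g_t$ discounts past losses, which compensates for the bias caused by unknown dynamics.

### 4.1 Theoretical Results

**Theorem 1.** There is a factor $\kappa=\operatorname{poly}(d,S,O,A,H,1/\alpha)\ln^2T$ such that, for every environment and every policy $\pi^*$, Algorithm 1 satisfies
$$R(T,\pi^*)\le\kappa\min\Big\{\big(T(1+D_T)\big)^{1/4},\ \sqrt{(1+D_T)/p_{\min}}\Big\}.\tag{1}$$
Consequently, without knowing $\Delta$, $C$ or $p_{\min}$, it has the following guarantees.

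- In the adversarial environment, $R(T)\lesssim\kappa\sqrt T$.
- Under a $(\pi^*,\Delta,C)$ constraint,
$$R(T,\pi^*)\lesssim\min\left\{\kappa^{4/3}\Big(\frac T\Delta\Big)^{1/3}+\kappa\Big(\frac{CT}\Delta\Big)^{1/4},\ \ \frac{\kappa^2}{p_{\min}\Delta}+\kappa\sqrt{\frac C{p_{\min}\Delta}}\right\}.$$

**Theorem 2.** Let $T$ exceed an absolute constant, let $T^{-1/2}\le\Delta\le(\ln T)^{-2}$, and let $0\le C\le\Delta T$. Take $S=11$, $O=13$ and $A=2$. There are $d,H,1/\alpha\le4\ln T$ and a feature map with the following property. For every algorithm, some $\alpha$-revealing POMDP and some environment satisfying a $(\pi^*,\Delta,C)$ constraint give
$$R(T,\pi^*)\gtrsim\Big(\frac T\Delta\Big)^{1/3}+\Big(\frac{CT}\Delta\Big)^{1/4}.$$
For $C=0$, the environment is stochastic with gap $\Delta$, and its loss is additive and known to the learner. In that case also $R(T,\pi^*)\gtrsim1/(p_{\min}\Delta)$.

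**Importance of the results.** On the instances of Theorem 2, $\kappa$ is polylogarithmic in $T$. The two theorems therefore determine the exponents of $T$, $\Delta$ and $C$ among bounds polynomial in the model size. The choice $\Delta=T^{-1/2}$ shows that the adversarial rate is optimal too. The stochastic lower bound applies to all algorithms, so adversarial robustness costs nothing in the exponent.

**Technical challenge.** Conditioning on an observation of probability $\delta$ can magnify a prediction error by $1/\delta$. Anchoring confines this problem to the first step at which a policy leaves an anchor. If the observation at that step is not $\delta$-rare, the revealing condition gives a total cost of $\sqrt{D_T/\delta}$. The rare observations form a contextual bandit with about $\delta T$ rounds, whose contexts are supplied by the anchors. They cost $\sqrt{\delta T}$. Balancing the two costs gives (1).

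For the lower bound, a few hidden states must recognize a secret string without leaking it through their emissions. An automaton that tracks the prefix leaks the string one bit at a time. Ours tracks the *future suffix*, and the loss makes it costly to see that suffix after an informative emission.

**Comparisons with existing bounds.** Treating histories as states and applying Ito et al. (2025) gives polylogarithmic regret with a coefficient exponential in $H$. Theorem 2 is consistent with this because its horizon grows like $\ln T$. It shows that the coefficient cannot be made polynomial. For linear bandits and fully observed MDPs, the specialized algorithms in Table 1 have better bounds than ours.

## 5. Theoretical Analysis

We state three lemmas, deduce Theorem 1, and then prove the lemmas and the lower bound. For nonnegative vectors, write $\mathrm{Hel}^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Call episode $t$ *good* if, for all $t'\le t$, the set $\mathcal C_{t'}$ contains the true model and
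$$\sum_{s<t'}\mathrm{Hel}^2(P_M^{\pi_s},P^{\pi_s})\le\iota\qquad\text{for all }M\in\mathcal C_{t'}.\tag{2}$$
This sum includes earlier epochs. Whether an episode is good is determined before it starts.

**Lemma 1 (Confidence sets).** With probability at least $1-1/T$, all episodes are good.

**Lemma 2 (Regret decomposition).**
$$R(T,\pi^*)\lesssim(d\ln T)^{3/2}\sqrt{D_T}+d^3\ln^2T+d^2\,\mathbb E\sum_{\text{good }t\ge2}\rho_t(\pi_t).$$

**Lemma 3 (Widths and disagreements).** Let $\widehat D=\sum_tD(\pi_t,\pi^*)$. For every $\delta\in(0,1]$ and every run of the algorithm,
$$\sum_{\text{good }t\ge2}\rho_t(\pi_t)\lesssim\Lambda^2HO^2\sqrt{A\iota}\,\ln T\Big(\sqrt{\widehat D/\delta}+\sqrt{Tr_\delta(\pi^*)}\Big)+\iota\ln T.$$

Since $\mathbb E\widehat D=D_T$, Lemmas 2 and 3 and Jensen's inequality give
$$R(T,\pi^*)\le\operatorname{poly}(d,S,O,A,H,1/\alpha)\,\ln^2T\,\Big(\sqrt{(1+D_T)/\delta}+\sqrt{Tr_\delta(\pi^*)}\Big).$$
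Taking $\delta=p_{\min}$ gives the second bound in (1). Taking $\delta=\min\{1,\sqrt{(1+D_T)/T}\}$ and using $r_\delta\le HO\delta$ gives the first.

**Regret analysis in the adversarial setting.** Substitute $D_T\le T$ into (1).

**Regret analysis in the stochastic setting with corruptions.** Write $R=R(T,\pi^*)$. Definition 1 gives $1+D_T\le(R+C+2)/\Delta$.

If $R\ge C+2$, then (1) implies $R^3\le2\kappa^4T/\Delta$ and $R\le2\kappa^2/(p_{\min}\Delta)$. Otherwise $1+D_T\le2(C+2)/\Delta$, and substitution into (1) gives both claimed bounds. This proves Theorem 1. ∎

### 5.1 Proof of Useful Lemmas

**Proof of Lemma 1.** This is the standard likelihood argument. Round each parameter of $M$ up to a multiple of $1/(4HOT)$. There are at most $\mathcal N=(4HOT+1)^J$ results. The rounded trajectory weights satisfy $\bar P^\pi\ge P_M^\pi$, and their total mass is at most $(1+\frac1{4HT})^{2H}\le1+1/T$.

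Fix a rounded model, and put $X_s=\bar P^{\pi_s}(\tau^s)/P^{\pi_s}(\tau^s)$. Both
$$\prod_sX_se^{-1/T}\qquad\text{and}\qquad\prod_s\sqrt{X_s}\,\exp\Big(\tfrac12\mathrm{Hel}^2(\bar P^{\pi_s},P^{\pi_s})-\tfrac1{2T}\Big)$$
are nonnegative supermartingales. By Ville's inequality, with probability at least $1-1/T$, all these processes stay below $2T\mathcal N$.

The first bound gives $\sum_{s<t}\ln X_s\le\iota/8$, so the true model remains in $\mathcal C_t$. For the rounding of any $M\in\mathcal C_t$, we have $\sum_{s<t}\ln X_s\ge-\iota/8$. The second bound then gives $\sum_{s<t}\mathrm{Hel}^2(\bar P^{\pi_s},P^{\pi_s})\le3\iota/8$. Since $\mathrm{Hel}^2(\bar P^\pi,P_M^\pi)\le1/T$, the sum in (2) is at most $3\iota/4+2\le\iota$. ∎

The proof of Lemma 2 uses the following properties of exponential weights.

**Lemma 4.** Let $z$ have density $q\propto e^{-\langle G,z\rangle}$ on a convex body $\mathcal K\subset\mathbb R^d$, with mean $\bar z$ and covariance $\Sigma$.

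(a) If $\|u-\bar z\|_{\Sigma^{-1}}\le1/4$, then $u\in\mathcal K$.

(b) If $\|v\|_\Sigma\le1/4$, then $\ln\mathbb Ee^{\langle v,z-\bar z\rangle}\le2\|v\|_\Sigma^2$.

(c) Every $u\in\mathcal K$ satisfies $\|u-\bar z\|_{\Sigma^{-1}}\le8d+4\langle G,u-\bar z\rangle$. Moreover, $\|G\|_\Sigma\le8d$.

*Proof.* Linear marginals of $z$ are log-concave. A real log-concave variable $X$ with mean zero and variance one has density at most 1, and satisfies $\Pr(X\le0)\ge1/e$ and $\Pr(|X|>s)\le e^{1-s}$ (Lovász and Vempala, 2007, Section 5).

If (a) failed, a separating hyperplane would give such a marginal with $X\ge-1/4$ almost surely. Then $\Pr(X\le0)\le1/4<1/e$, a contradiction.

The tail bound gives $\mathbb E|X|^k\le e\,k!$. Hence $\mathbb Ee^{\lambda X}\le1+\lambda^2/2+e\sum_{k\ge3}|\lambda|^k\le1+2\lambda^2$ for $|\lambda|\le1/4$. This proves (b).

For (c), let $q'$ be the law of $(z+u)/2$. It is supported in $\mathcal K$, and its entropy is smaller than that of $q$ by $d\ln2$. Thus
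$$\mathrm{KL}(q'\|q)=d\ln2+\tfrac12\langle G,u-\bar z\rangle.$$
For $\|v\|_\Sigma=1/4$, the Donsker–Varadhan inequality and (b) give $\frac12\langle v,u-\bar z\rangle\le\frac18+\mathrm{KL}(q'\|q)$. Maximizing over $v$ proves the first claim. For the second, if $G\ne0$, apply the first to $u=\bar z-\Sigma G/(4\|G\|_\Sigma)$, which lies in $\mathcal K$ by (a). ∎

**Proof of Lemma 2.** Fix an epoch and put $u=y(\pi^*)$. Let $\mathbb E_t$ condition on everything before Line 6, including $\theta_t$. In a good episode, $\mathcal K_t$ contains $u+\frac1T\mathbb B$, and
$$\Big\|\mathbb E_{\pi\sim\mu_i^\pm}y(\pi)-\big(\bar z_t\pm\tfrac14\sqrt{\lambda_i}v_i\big)\Big\|_2\le\tfrac1T+\mathbb E_{\pi\sim\mu_i^\pm}\rho_t(\pi).\tag{3}$$

*Bias.* Trajectories consistent with both $\pi^+$ and $\pi^-$ have the same probability under either policy. Therefore
$$\mathbb E_t[\sigma\ell_tZ_t\mid i,\pi^+,\pi^-]=\tfrac12\langle\theta_t,y(\pi^+)-y(\pi^-)\rangle.$$
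By (3), $\mathbb E_t[\sigma\ell_tZ_t\mid i]=\frac14\sqrt{\lambda_i}\langle\theta_t,v_i\rangle+b_i$, where $\sum_i|b_i|\le d\omega_t$. Hence $\|\mathbb E_t\hat\theta_t-\theta_t\|_{\Sigma_t}\le4d\omega_t$. Averaging (3) and applying Lemma 4(c),
$$
\begin{aligned}
\mathbb E_t\langle\theta_t,x^{\pi_t}-x^{\pi^*}\rangle
&\le\langle\theta_t,\bar z_t-u\rangle+\omega_t\\
&\le\mathbb E_t\langle\hat\theta_t,\bar z_t-u\rangle+4d\omega_t\big(8d+4\langle G_t,u-\bar z_t\rangle\big)+\omega_t\\
&\le\mathbb E_t\langle g_t,\bar z_t-u\rangle+33d^2\omega_t.
\end{aligned}\tag{4}
$$

*FTRL.* Let $q_0$ be uniform on $3\mathbb B$. Define
$$\Psi_t(L)=\min_{q\text{ on }\mathcal K_t}\big\{\mathbb E_q\langle L,z\rangle+\beta_t\mathrm{KL}(q\|q_0)\big\}.$$
Within the epoch, $\Psi_t(0)\ge0$ and $\Psi_{t+1}\ge\Psi_t$, because $\mathcal K_t$ shrinks and $\beta_t$ grows. Since $\omega_t\le5$,
$$\|g_t\|_{\Sigma_t}\le4dZ_t+128d^2\omega_t\le\beta_t/4.$$
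Let $L_t=\sum_{s\le t}g_s$, summed within the epoch. Lemma 4(b) gives
$$\Psi_t(L_t)-\Psi_t(L_{t-1})=-\beta_t\ln\mathbb E_{q_t}e^{-\langle g_t,z\rangle/\beta_t}\ge\langle g_t,\bar z_t\rangle-\frac{64d^2Z_t}{\beta_t}-128d^2\omega_t.$$
At the last good episode $t$ of the epoch, choosing $q$ uniform on $u+\frac1T\mathbb B$ gives $\Psi_t(L_t)\le\langle L_t,u\rangle+\beta_td\ln(3T)$. Also $\beta_t\ge\sqrt{d\sum_{s\le t}Z_s}$. Summing over the good episodes of the epoch therefore yields
$$\sum_t\langle g_t,\bar z_t-u\rangle\lesssim d^{3/2}\ln T\sqrt{\textstyle\sum_tZ_t}+d^3\ln T+d^2\sum_t\omega_t.\tag{5}$$

*Summation.* The triangle inequality gives
$$\mathbb E_tZ_t=\mathbb E_tD(\pi^+,\pi^-)\le2\,\mathbb E_tD(\pi_t,\pi^*).$$
Also $\omega_t=1/T+\mathbb E_t\rho_t(\pi_t)$. Combine (4) and (5), sum over at most $\log_2T$ epochs, and apply Cauchy–Schwarz and Jensen. By Lemma 1, the first episode and the episodes that are not good contribute at most 4 in expectation. ∎

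For Lemma 3 we need the observable operators
$$B_h(o,a)=\mathbb O_{h+1}\mathbb T_{h,a}\operatorname{diag}\big(\mathbb O_h(o,\cdot)\big)\mathbb O_h^\dagger,\qquad1\le h<H.$$
Bayes' rule gives
$$B_{h+1}(o,a)\,p(\tau_h)=p(o\mid\tau_h)\,p(\tau_h,o,a).\tag{6}$$
Fix a policy $\pi$, and mark with primes the quantities of a second model in $\mathcal M$. Define the one-step error, the continuation error and the operator error by
$$e(\tau_h)=\|p'(\tau_h)-p(\tau_h)\|_1,\qquad c(\tau_h)=\|P'^\pi(\cdot\mid\tau_h)-P^\pi(\cdot\mid\tau_h)\|_1,$$
$$E(\tau_h)=\sum_o\big\|(B'_{h+1}-B_{h+1})\big(o,\pi(\tau_h,o)\big)\,p(\tau_h)\big\|_1.$$
The first two are defined for $h\le H-1$ and the last for $h\le H-2$. The expectation $\mathbb E^\pi$ always uses the true model.

**Lemma 5.** Wherever the quantities are defined, the following hold.

(a) $c(\tau_h)\le\Lambda e(\tau_h)+\Lambda\,\mathbb E^\pi\big[\sum_{j=h}^{H-2}E(\tau_j)\mid\tau_h\big]$.

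(b) $\mathbb E^\pi e(\tau_h)^2\le16\,\mathrm{Hel}^2(P'^\pi,P^\pi)$ and $\mathbb E^\pi E(\tau_h)^2\le64\Lambda^2\,\mathrm{Hel}^2(P'^\pi,P^\pi)$.

(c) $\sum_op(o\mid\tau_h)\,e\big(\tau_h,o,\pi(\tau_h,o)\big)\le2E(\tau_h)+2\Lambda e(\tau_h)$.

*Proof.* Write $B_{j:i}=B_j(o_j,a_j)\cdots B_i(o_i,a_i)$, with actions chosen by $\pi$. For every $v\in\mathbb R^O$,
$$\sum_{o_i,\dots,o_j}\|B'_{j:i}v\|_1\le\Lambda\|v\|_1.\tag{7}$$
Indeed, the inner factors $(\mathbb O')^\dagger\mathbb O'$ cancel. What remains is a combination of the laws of $(o_i,\dots,o_{j+1})$ started from each hidden state, with coefficient vector $(\mathbb O_i')^\dagger v$. For the empty product, (7) follows from $\Lambda\ge1$.

By (6), the continuation probabilities after $\tau_h$ are the entries of $B_{H-1:h+1}p(\tau_h)$. Their difference between the two models telescopes as
$$B'_{H-1:h+1}(p'-p)(\tau_h)+\sum_{j=h}^{H-2}P^\pi(\tau_j\mid\tau_h)\,B'_{H-1:j+2}(B'_{j+1}-B_{j+1})\,p(\tau_j).$$
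Applying (7) to each term proves (a).

For (b), use $(B'-B)p=B'(p-p')+(B'p'-Bp)$ and sum the $\ell_1$ norms over $o$. The first term contributes at most $\Lambda e$. The second is the $\ell_1$ distance between the laws of the next two observations, which is at most $c$. Since $e\le c$, we get $E\le2\Lambda c$.

Let $Q$ draw $\tau_h$ from $P^\pi$ and continue according to $P'^\pi$. The triangle inequality and data processing give $\mathrm{Hel}(P^\pi,Q)\le2\,\mathrm{Hel}(P^\pi,P'^\pi)$. The $\ell_1$ distance between probability vectors is at most twice their Hellinger distance. Therefore $\mathbb E^\pi c(\tau_h)^2\le4\,\mathrm{Hel}^2(P^\pi,Q)\le16\,\mathrm{Hel}^2(P^\pi,P'^\pi)$, which proves (b).

For probability vectors $v,v'$ and numbers $x,x'\ge0$, we have $x\|v-v'\|_1\le2\|xv-x'v'\|_1$. By (6), the left side of (c) is thus at most $2\sum_o\|B'p'-Bp\|_1$. Now use $B'p'-Bp=(B'-B)p+B'(p'-p)$ and (7). ∎

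**Proof of Lemma 3.** Sums over $t$ in this proof run over good episodes $t\ge2$. Choose $M_t\in\mathcal C_t$ with $\rho_t(\pi_t)\le2\|y_{M_t}(\pi_t)-y(\pi_t)\|_2$. Let $e_t,c_t,E_t$ refer to $M_t$ and $\pi_t$. Put
$$m_t=\frac1n\sum_{\text{anchors }i}D(\pi_t,\pi_i),\qquad U_t=\mathbb E^{\pi_t}\Big(\sum_{h=0}^{H-2}E_t(\tau_h)\Big)^2.$$
An epoch has at most $2n$ episodes. Hence the triangle inequality through $\pi^*$ gives
$$\sum_tm_t\le3\widehat D,\qquad\sum_t\frac1n\lesssim\ln T.\tag{8}$$

*Step 1: operator errors.* Fix $(h,o,a)$. Let $F_t=(B'_{h+1}-B_{h+1})(o,a)$ for the model $M_t$, and put
$$X_s=\mathbb E^{\pi_s}\big[\mathbf 1\{\pi_s(\tau_h,o)=a\}\,p(\tau_h)p(\tau_h)^\top\big],\qquad V_t=I+\sum_{s<t}X_s.$$
The columns of $F_t$ have $\ell_1$ norm at most $2\Lambda$. Apply Lemma 5(b) to $M_t$ and each earlier policy, and use (2). This gives
$$\operatorname{tr}(F_tV_tF_t^\top)\le4O\Lambda^2+64\Lambda^2\iota\le68\Lambda^2\iota.$$
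Since $X_t\preceq\operatorname{tr}(V_t^{-1}X_t)V_t$, it follows that $\operatorname{tr}(F_tX_tF_t^\top)\le68\Lambda^2\iota\operatorname{tr}(V_t^{-1}X_t)$. As $\operatorname{tr}X_t\le1$, we also have
$$\sum_t\operatorname{tr}(V_t^{-1}X_t)\le2\ln\det V_{T+1}\le2O\ln(1+T).$$
By Cauchy–Schwarz, $U_t\le HO^2\sum_{h,o,a}\operatorname{tr}(F_tX_tF_t^\top)$. Therefore
$$\sum_tU_t\lesssim H^2O^4A\Lambda^2\iota\ln T.\tag{9}$$

*Step 2: reduction to the first disagreement.* Fix an anchor $i$. Let $\mathcal D$ be the trajectories consistent with $\pi_i$ but not with $\pi_t$. For $\tau\in\mathcal D$, cut $\tau$ at the first disagreement and substitute the action of $\pi_t$. Let $f_M(\tau)$ be the expected feature when $\pi_t$ continues from that history in model $M$. Then
$$x_M^{\pi_t}-x_M^{\pi_i}=\sum_{\tau\in\mathcal D}P_M^{\pi_i}(\tau)\big(f_M(\tau)-\phi(\tau)\big).$$
The values of this expression under $M_t$ and under the true model differ in norm by at most
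$$2\sum_{\tau\in\mathcal D}\big|P_{M_t}^{\pi_i}(\tau)-P^{\pi_i}(\tau)\big|+\sum_{\tau\in\mathcal D}P^{\pi_i}(\tau)\,\|f_{M_t}(\tau)-f(\tau)\|_2.$$
Write $\varepsilon_i=\mathrm{Hel}(P_{M_t}^{\pi_i},P^{\pi_i})$. Cauchy–Schwarz bounds the first term by $2\varepsilon_i(2\sqrt{D(\pi_t,\pi_i)}+\varepsilon_i)$, and (2) gives $\sum_i\varepsilon_i^2\le\iota$.

Let $\mathbb Q_t$ denote expectation over a uniform anchor $i$ and an independent $\tau\sim P^{\pi_t}$. Let $k$ be the first step at which $\tau$ disagrees with $\pi_i$, or $H+1$ if there is none. Then $\mathbb Q_t[\mathbf 1\{k\le H\}]=m_t$. The two policies generate the same law up to $o_k$. Thus the second term, averaged over anchors, is at most $\mathbb Q_t[\mathbf 1\{k<H\}c_t(\tau_k)]$. Lemma 5(a) and Cauchy–Schwarz now give
$$\rho_t(\pi_t)\lesssim\sqrt{m_t\iota/n}+\iota/n+\Lambda\sqrt{m_tU_t}+\Lambda\,\mathbb Q_t\big[\mathbf 1\{k<H\}\,e_t(\tau_k)\big].\tag{10}$$
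We split the last expectation according to whether $o_k$ is $\delta$-rare.

*Step 3: observations that are not rare.* If $p(o\mid\tau_h)\ge\delta$, then $p(o\mid\tau_h)\le p(o\mid\tau_h)^2/\delta$. Lemma 5(c) therefore implies
$$\mathbb Q_t\big[\mathbf 1\{k<H,\ o_k\text{ not rare}\}\,e_t(\tau_k)^2\big]\le\frac8\delta\sum_{h=0}^{H-2}\mathbb Q_t\big[\mathbf 1\{k>h\}\big(E_t(\tau_h)^2+\Lambda^2e_t(\tau_h)^2\big)\big].$$
On $\{k>h\}$, the history $\tau_h$ has the same probability under the anchor. Lemma 5(b) and (2) give $\mathbb Q_t[\mathbf 1\{k>h\}e_t(\tau_h)^2]\le16\iota/n$. By Cauchy–Schwarz, this part of the expectation in (10) is at most
$$\sqrt{8m_t\,(U_t+16H\Lambda^2\iota/n)/\delta}.\tag{11}$$

*Step 4: rare observations.* Fix an epoch. Let $z=(\tau_{h-1},o_h,a_h)$ range over histories with $1\le h<H$ whose last observation is $\delta$-rare. Define
$$w_t(z)=\mathbb Q_t[\mathbf 1\{k=h,\ \tau_h=z\}],\qquad\nu(z)=\frac1n\sum_{\text{anchors }i}P^{\pi_i}(\tau_{h-1},o_h).$$
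A first disagreement occurs at a decision point that the anchor also reaches. Hence
$$w_t(z)\le\min\{P^{\pi_t}(z),\nu(z)\},\qquad|\nu|:=\sum_z\nu(z)\le\frac{AH}n\sum_{\text{anchors }i}r_\delta(\pi_i).$$
Discard the histories with $\nu(z)=0$. Let $W_t=\nu+\sum_{s<t}w_s$, with the sum taken within the epoch. Lemma 5(b), (2) and $e_t\le2$ give
$$\sum_zW_t(z)e_t(z)^2\le4AH+16H\iota\le20H\iota.$$
Since $w_t\le\nu\le W_t$, we also have
$$\sum_t\sum_z\frac{w_t(z)^2}{W_t(z)}\le\sum_z\nu(z)\sum_t2\ln\frac{W_t(z)+w_t(z)}{W_t(z)}\le2|\nu|\ln(1+T).$$
Cauchy–Schwarz over $(t,z)$ bounds the contribution of the epoch by
$$\sum_{t,z}w_t(z)e_t(z)\lesssim\sqrt{nH\iota|\nu|\ln T}\le H\sqrt{A\iota\ln T\textstyle\sum_{\text{anchors }i}r_\delta(\pi_i)}.$$
Because $D$ is total variation distance, $r_\delta(\pi_i)\le r_\delta(\pi^*)+D(\pi_i,\pi^*)$. The sum over all epochs is therefore at most a constant times
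$$H\sqrt{A\iota}\,\ln T\sqrt{\widehat D+Tr_\delta(\pi^*)}.\tag{12}$$

Insert (11) and (12) into the sum of (10). Cauchy–Schwarz with (8) and (9) proves the lemma. ∎

### 5.2 Proof of the Lower Bound

We first take $C=0$. Let $N=2^k$ be the smallest power of two with $N\ge c_0(T\Delta^2)^{1/3}$, where $c_0\ge256$ is a sufficiently large absolute constant. Put $H=k+2$ and $K=\lfloor T/(2N^2)\rfloor$. For large $T$,
$$H\le\ln T,\qquad T^{1/3}\Delta^{-4/3}\lesssim K\le T^{1/3}\Delta^{-4/3}.\tag{13}$$
Define $\eta$ by
$$\frac{\eta/2}{\eta/2+(1-\eta)/N}=2\Delta.\tag{14}$$
Then $\eta\le6\Delta/N\le1/10$.

**The instances.** There is one instance for each secret $w\in\{0,1\}^k$. In each episode, draw a uniform string $u\in\{0,1\}^k$ and an independent hidden flag $f\sim\mathrm{Bernoulli}(\eta)$. Put $u_{k+1}=0$. The *mode* at step $h\le k+1$ is
$$
\begin{cases}
0&\text{if }f=0,\\
1&\text{if }f=1\text{ and }u_{h+1:k}\ne w_{h+1:k},\\
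2&\text{if }f=1,\ u_{h+1:k}=w_{h+1:k}\text{ and }u\ne w,\\
3&\text{if }f=1\text{ and }u=w.
\end{cases}
$$
Empty strings count as equal. Given the modes, draw the following independently.

- At each step $h\le k$, a *mark* is blank with probability $1-1/(2k)$.
- At step $k+1$, the mark is blank with probability $1/N$ in mode 0, and with probability $1/2$ in the other modes.
- A nonblank mark is a *tag* in $\{0,1,2,3\}$. It equals the current mode with probability $5/8$, and each other value with probability $1/8$.
- An *outcome* in $\{+,-\}$ is uniform if the final mode is 0, is $-$ if it is 3, and is $+$ otherwise.

The *record* of the episode consists of $u$, the marks and the outcome.

The actions are *go* and *stop*. While the learner plays go, the state at step $h\le k+1$ is the pair (mode, $u_h$), and the observation is the pair ($u_h$, mark). Go at step $k+1$ leads to the state $+$ or $-$ given by the outcome. Stop leads to an absorbing state $\bot$. These three states emit their own names. At step $H$, the other states are unreachable, and we let them emit as at step $k+1$.

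The state sequence is Markov. In mode 0 the remaining bits are uniform, and in modes 2 and 3 they are fixed. In mode 1 they are uniform subject to differing from the suffix of $w$, and they determine all later modes. Thus we have a POMDP with $S=11$ and $O=13$.

Each emission matrix is block diagonal, with one block per bit value and three singleton blocks. The tag rows of a bit block form the matrix $\frac12I+\frac18\mathbf 1\mathbf 1^\top$, multiplied by a diagonal matrix with entries at least $1/(2k)$. Hence the model is $\alpha$-revealing with $\alpha=1/(4k)$.

**The loss and the gap.** Observing $+$ costs $1/2$, and observing $-$ costs $-1/2$. Each of the following incurs a penalty of $2\Delta$:

- playing go on a tag;
- playing go on $+$, $-$ or $\bot$;
- playing stop on a blank at a step $h\le k$.

The total loss $\ell(\tau)$ is additive, does not depend on $w$, and lies in $[-3/4,3/4]$. Take $d=1$, $\phi=\ell$, $\theta=1$ and $\ell_t=\ell(\tau^t)$.

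Call an episode *clean* if all $k+1$ marks of its record are blank. Let $\pi_w$ avoid every penalty, and play go at step $k+1$ exactly when the episode is clean and $u=w$. Checking its decision points backwards shows that it is optimal with gap $\Delta$.

- On $+$, $-$ or $\bot$, go only adds a penalty.
- At step $k+1$ of a clean episode, (14) gives the flag posterior probability $2\Delta$. Stop has loss 0. Go has expected loss $-\Delta$ if $u=w$, and $\Delta$ otherwise.
- At the first tag, the likelihood ratio of $f=1$ to $f=0$ is at most 5. The flag thus has posterior probability at most $5\eta$. Stop has loss 0, and any continuation after go has expected loss at least $2\Delta-5\eta/2\ge\Delta$.
- On an earlier blank, stop costs $2\Delta$, while following $\pi_w$ costs at most 0 in expectation.

Along $\pi_w$, every possible observation has conditional probability at least $\min\{1/N,1/(32k)\}=1/N$. So $p_{\min}\ge1/N$.

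**Information in one episode.** The *view* $\xi$ of a record consists of its bits and marks up to the first tag, or up to step $k+1$ if the episode is clean. Call an episode a *probe* if the learner plays go at every step of the view. Whether it is a probe is determined by the view and the learner's policy. Consider an observer who sees the learner's randomness, every view, and the whole record of each probe. This observer knows everything the learner sees.

Write the record law as $P_w=(1-\eta)Q+\eta F_w$, according to the flag. Let $\widetilde F_w$ be $F_w$ with mode 3 replaced by mode 2. Define a reference law by
$$F_\circ=\frac1N\sum_w\widetilde F_w,\qquad P_\circ=(1-\eta)Q+\eta F_\circ.$$
We bound three divergences, each time using $\mathrm{KL}(P_\circ\|P_w)\le\sum(P_\circ-P_w)^2/P_w$.

*(i) The view.* Under $\widetilde F_w$, a first tag at step $h$ depends on $u$ only through $\mathbf 1\{u_{h+1:k}=w_{h+1:k}\}$. This indicator is independent of the visible bits, and its law does not depend on $w$. The view therefore has the same law under $\widetilde F_w$ and $F_\circ$.

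The laws $F_w$ and $\widetilde F_w$ differ only on $\{u=w\}$, and they agree on clean views. The likelihood ratio of a tag is at most 5, so $|F_w(\xi)-F_\circ(\xi)|\le5Q(\xi,u=w)$. The divergence between the view laws is at most
$$50\eta^2\sum_\xi\frac{Q(\xi,u=w)^2}{Q(\xi)}\le\frac{50\eta^2}N\lesssim\frac{\Delta^2}{N^3}.$$

*(ii) A probe whose view ends in a tag.* The densities of $F_w$ and $F_\circ$ relative to $Q$ are at most
$$L=2\cdot5^{\#\text{tags}}\cdot(N/2)^{\mathbf 1\{\text{mark }k+1\text{ is blank}\}}.$$
Their likelihood ratios on the view are at most 5. Hence the densities of $P_w(\cdot\mid\xi)$ and $P_\circ(\cdot\mid\xi)$ relative to $Q(\cdot\mid\xi)$ both lie in $[1-5\eta,\,1+2\eta L]$. The marks are independent under $Q$, so
$$\mathbb E_Q[L^2\mid\xi]\le100\,(1+12/k)^k\,(25+N/4)\lesssim N.$$
The conditional divergence is therefore $\lesssim\eta^2N\lesssim\Delta^2/N$.

*(iii) A clean probe.* Only the outcome remains unseen. Its two conditional laws agree unless $u=w$. In that case they are Bernoulli with parameters $\frac12\pm\Delta$, and their divergence is $\lesssim\Delta^2$. Averaged over $w$, the divergence is again $\lesssim\Delta^2/N$.

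**The regret.** Stop the observer after the $K$-th probe, or after episode $T$ if there are fewer probes. By the chain rule, the divergence from the reference process to the process of instance $w$, averaged over $w$, is at most a constant times
$$\frac{T\Delta^2}{N^3}+\frac{K\Delta^2}N\le\frac2{c_0^3}.$$
For large $c_0$, Pinsker's and Jensen's inequalities make the average total variation distance at most $1/10$.

Call a clean episode with $u=w$ a *$w$-episode*. Let $a_w$ count the probed $w$-episodes up to the stopping time. Since $\sum_wa_w\le K$, at most one $w$ has $a_w>K/2$. Comparing with the reference process, some instance $w$ satisfies
$$\Pr\nolimits_w(a_w>K/2)\le1/N+1/10\le1/4.$$
In that instance, the total number of $w$-episodes is binomial with mean at least $T/(2N^2)\ge K$. A binomial median is at least the floor of the mean. So with probability at least $1/4$, there are at least $K$ such episodes and $a_w\le K/2$.

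The policy $\pi_w$ probes exactly the $w$-episodes. On the event just described, there are two cases. If the learner makes $K$ probes, at least $K/2$ of them are not $w$-episodes. If it makes fewer, it fails to probe at least $K/2$ $w$-episodes. Therefore
$$\Pr\nolimits_w(\text{at least }K/2\text{ episodes disagree with }\pi_w)\ge1/4.\tag{15}$$
By (13),
$$R(T,\pi_w)\ge\frac{\Delta K}8\gtrsim\Big(\frac T\Delta\Big)^{1/3}\gtrsim\frac N\Delta\ge\frac1{p_{\min}\Delta}.$$

**The term in $C$.** If $C\le(T/\Delta)^{1/3}$, the bound above already suffices. Otherwise define $\Delta'$ by $T^{1/3}(\Delta')^{-4/3}=C/\Delta$. Then $T^{-1/2}\le\Delta'\le\Delta$. Build the instances with gap $\Delta'$, so that $K\le C/\Delta$ by (13).

Let $W$ indicate that a trajectory incurs a penalty, and let $Y$ indicate a clean probe. Append the $H$ coordinates $(W,Y,Yu_1,\dots,Yu_k)/(2\sqrt H)$ to the feature map. Its norm remains at most 1, and it does not depend on $w$. The loss
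$$\ell'_w=\Delta W+\Delta Y\big(2\|u-w\|_1-1\big)$$
is linear in these features, with coefficient norm at most $4\Delta H^{3/2}\le1$. On any record, a policy that disagrees with $\pi_w$ pays at least $\Delta$ more under $\ell'_w$.

Let the environment use $\ell$ until $K$ episodes have disagreed with $\pi_w$, and use $\ell'_w$ afterwards. Every algorithm then has
$$R(T,\pi_w)\ge\Delta(D_T-K)\ge\Delta D_T-C,$$
so Definition 1 holds. The process before the switch is unchanged, so (15) still holds for some $w$. Both phases have gap at least $\Delta'$. Hence
$$R(T,\pi_w)\ge\Delta'K/8\gtrsim(T/\Delta')^{1/3}=(CT/\Delta)^{1/4}.$$
This is the larger of the two terms in this case, which proves Theorem 2. ∎

## 6. Conclusion

In revealing POMDPs, a gap improves the optimal regret from $\sqrt T$ to $(T/\Delta)^{1/3}$. FTRL with negative entropy attains this rate together with the optimal rates in the adversarial and self-bounding regimes. The improvement stops short of logarithmic regret because a contextual decision problem can be hidden behind a rare observation.

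These results are statistical. Algorithm 1 is not computationally efficient, and we have not optimized the polynomial factors. The gap condition also requires a unique optimal action along the optimal policy. Whether the same rate holds with ties remains open.
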